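\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dN}{\mathrm{d}_{\mathrm N}}
\newcommand{\dB}{\mathrm{d}_{\mathrm B}}
\newcommand{\mN}{m_{\mathrm N}}
\newcommand{\mB}{m_{\mathrm B}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\VR}{VR}
\DeclareMathOperator{\Cl}{Cl}

\title{\bfseries Sharp Bounds on the Normalized Bottleneck Distance and the Optimal Dimension for Homology Preservation}
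\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized bottleneck distance $\dN$ of May, Krishnamoorthy, and Gambill compares the Vietoris-Rips persistence diagrams of two point clouds after rescaling each to unit diameter. These authors proved a stability theorem for $\dN$ and showed that Johnson-Lindenstrauss (JL) projections of $n$ points into $O(\epsilon^{-2}\log n)$ dimensions achieve $\dN<\epsilon$. Diagrams can be preserved by maps that badly distort distances, so the known lower bounds for JL projections do not tell us whether this many dimensions are needed.

We determine the optimal dimension up to a constant factor. For all $n,d\ge2$ and all $\epsilon$ below an absolute constant, preserving the diagrams of $n$ points in $\R^d$ in all degrees, up to error $\epsilon$ in $\dN$, takes
\[
\Theta\big(\min\{d,\ n,\ \epsilon^{-2}\log(2+\epsilon^2n)\}\big)
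\]
dimensions in the worst case. The upper bound follows from Jain's recent sharp JL lemma. The lower bound holds for arbitrary maps, and also for the ordinary bottleneck distance with error $\epsilon$ times the diameter. It strengthens the theorems of Larsen-Nelson and Alon-Klartag, which assume that all distances are preserved. We also sharpen the stability theorem for $\dN$, and deduce the best possible bounds for JL and biLipschitz maps and a better bound for multidimensional scaling. Finally, we show that in degree zero alone, nonlinear maps can beat the JL dimension by a factor of order $\log n$.
\end{abstract}

\section{Introduction}

High-dimensional point clouds are often passed through a dimension reduction (DR) step before their shape is examined. One can measure the topological damage done by this step by comparing the Vietoris-Rips (VR) persistence diagrams (PDs) of its input and output. Since DR methods may change the overall scale, May, Krishnamoorthy, and Gambill \cite{MKG} proposed making this comparison at unit diameter, and called the result the normalized bottleneck distance $\dN$. Their main theorem states that for finite metric spaces in bijection,
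\begin{equation}\label{eq:MKG}
\dN(X,Y)\le\frac{2\norm{\Delta}_{\max}}{\diam(Y)},
\end{equation}
where $\Delta$ is the difference between the distance matrix of $Y$ and the closest multiple of the distance matrix of $X$. They also showed that $\dN<\epsilon$ for a Johnson-Lindenstrauss (JL) map with tolerance $\epsilon$. Hence $O(\epsilon^{-2}\log n)$ dimensions suffice to preserve the PDs of $n$ points.

These guarantees control diagrams by controlling every pairwise distance, which can be very wasteful. Take the $n$ vertices of a regular simplex with unit edges. Preserving their distances up to a constant factor takes $\Omega(\log n)$ dimensions. Yet $n$ consecutive integers on the line have exactly the same PDs, in every degree. One could therefore hope that a DR method aimed only at diagrams would need far fewer dimensions than a JL projection.

This leads to two questions. What are the best bounds on $\dN$ for the standard classes of DR maps? And how many dimensions does the best possible DR method need, if it is asked to preserve nothing but the diagrams?

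\subsection{Our Contributions}

Let $\mN(n,d,\epsilon)$ be the least $m\ge1$ such that every $X\subset\R^d$ with $2\le|X|\le n$ admits a map $f:X\to\R^m$ with $\dN(X,f(X))\le\epsilon$ in all homological degrees. The map may depend on $X$ in any way. Define $\mB(n,d,\epsilon)$ likewise, using the requirement $\dB(X,f(X))\le\epsilon\diam(X)$ on the ordinary bottleneck distance. Our main result determines both quantities.

\medskip\noindent\textbf{Theorem \ref{thm:main}.} \emph{There are absolute constants $c,C,\epsilon_0>0$ such that for all $n,d\ge2$ and $0<\epsilon\le\epsilon_0$,}
\[
cT\le\mB(n,d,\epsilon)\le\mN(n,d,\epsilon)\le CT,\qquad T=\min\Big\{d,\ n,\ \frac{\log(2+\epsilon^2n)}{\epsilon^2}\Big\}.
\]

The new part is the lower bound. In the worst case, no DR method preserves PDs in fewer dimensions, beyond a constant factor, than a linear map needs to preserve all distances. The main step is to build Euclidean point clouds whose Betti numbers at a single scale encode a large bipartite graph, using only a constant factor more points than the graph has vertices.

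For the first question, we refine (\ref{eq:MKG}) by a short argument. Let $\Delta_s$ be the matrix of errors $d_Y-s\,d_X$ along any correspondence, and let $\osc(\Delta_s)$ be its largest entry minus its smallest entry.

\medskip\noindent\textbf{Theorem \ref{thm:stab}.} $\displaystyle\dN(X,Y)\le\min\Big\{\frac12,\ \frac{\osc(\Delta_s)}{\max\{s\diam(X),\diam(Y)\}}\Big\}$ \emph{for all $s>0$.}

\medskip\noindent This implies (\ref{eq:MKG}) and needs no bijection. It improves all three bounds on $\dN$ for DR in \cite{MKG}, as shown below (Corollaries \ref{cor:lip} and \ref{cor:mds}). In the row for metric multidimensional scaling (mMDS), the $\lambda_i$ are the eigenvalues of the covariance matrix, $a=\sum_{i\le m}\lambda_i^2$, and $b=\sum_{i>m}\lambda_i^2$.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|l|l|}
\hline
Map & Bound in \cite{MKG} & New bound\\\hline
JL & $\epsilon$ & $\min\big\{\frac12,1-\sqrt{\frac{1-\epsilon}{1+\epsilon}}\big\}$, attained\\\hline
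$k$-biLipschitz & $\frac{k^2-1}{k}\cdot\frac{\diam(X)}{\diam(Y)}$ & $\min\{\frac12,1-k^{-2}\}$, attained\\\hline
mMDS into $\R^m$ & $\frac{2\sqrt2}{\diam(Y)}\big(\frac{ab}{a+b}\big)^{1/4}$ & $\sqrt{2\lambda_{m+1}}/\diam(X)$\\\hline
\end{tabular}
\end{center}

Finally, we show that higher homology is essential to Theorem \ref{thm:main}. When $\epsilon=n^{-\alpha}$ for a fixed $0<\alpha<1/2$, the diagram in degree zero can always be preserved in $\dN$ using $O(\epsilon^{-2})$ dimensions, with no factor of $\log n$ (Theorem \ref{thm:zero}).

\subsection{Related Work}

Our upper bounds, like those of \cite{MKG}, rest on the stability of VR persistence.

\begin{theorem}[Chazal, de Silva, and Oudot, 2014 \cite{CdSO}]\label{thm:cdso}
For every correspondence $R$ between finite metric spaces $X$ and $Y$, we have $\dB(X,Y)\le\dis(R)$.
\end{theorem}

Sheehy \cite{Sheehy}, Lotz \cite{Lotz}, and Arya et al.~\cite{ABDL} proved that random projections preserve persistent homology in several settings. The classical JL dimension $O(\epsilon^{-2}\log n)$ \cite{JL} was recently improved for small $\epsilon$.

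\begin{theorem}[Jain, 2026 {\cite[Theorem 1.1]{Jain}}]\label{thm:jain}
There is an absolute constant $C$ with the following property. For $n,d\ge2$, $0<\epsilon<1/2$, and every $n$-point set $X\subset\R^d$, there is a linear map $\R^d\to\R^m$ with $m\le C\min\{d,n-1,\epsilon^{-2}\log(2+\epsilon^2n)\}$ whose restriction to $X$ has multiplicative distortion at most $1+\epsilon$.
\end{theorem}

The closest earlier results to ours are the matching lower bounds of Larsen and Nelson \cite{LN} and Alon and Klartag \cite{AK} for maps that preserve all distances. Their proofs recover the input from the labeled distances of the output, which diagrams do not provide. For $\dN$, the best lower bound we can extract from earlier work comes from the regular simplex. An image within $\epsilon$ of it in $\dN$ must be almost equilateral, so Alon's theorem \cite{Alon} gives $\Omega(\min\{n,\epsilon^{-2}\log n/\log(1/\epsilon)\})$ when $d\ge n$. This falls short by a factor of order $\log n$ at $\epsilon=n^{-\alpha}$, and we saw above that the simplex gives nothing for $\dB$.

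Our proof borrows several ideas. The plan of counting inputs against short descriptions of outputs is from \cite{LN}. Descriptions based on randomized rounding appear in \cite{AK} and, together with displacements along a tree, in the work of Indyk and Wagner \cite{IW}. We use the barrier method of Batson, Spielman, and Srivastava \cite{BSS} to control a spectral norm. Joins of discrete sets are a standard source of flag complexes with large Betti numbers \cite{Adamaszek,BB}; McCabe \cite{McCabe} used them to bound the \emph{size} of approximations to the VR filtration. Reading Betti numbers from a nested pair of complexes is a standard device in homology inference \cite{CO}.

There are also DR methods designed to preserve diagrams. TopoMap \cite{TopoMap} reproduces the degree zero diagram in the plane, without controlling the diameter, and Nelson and Luo \cite{NL} optimize the interleaving distance. Theorem \ref{thm:main} limits what any such method can guarantee in all degrees.

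\subsection{Notation and Definitions}

All metric spaces are finite and nonempty, homology has coefficients in a fixed field, and $\beta_k$ is the $k$th Betti number. We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and $\norm{\cdot}$ is the Euclidean norm or the associated operator norm. We write $a\gtrsim b$ if $a\ge cb$ for an absolute constant $c>0$.

The complex $\VR(X,t)$ consists of the subsets of $X$ of diameter at most $t$, and $\Cl(H)$ is the clique complex of a graph $H$. We view the points of a PD as bars $[b,e)$. In the bottleneck distance, matching two bars costs the larger difference of their endpoints, and leaving a bar unmatched costs half its length.

\begin{definition}
Let $\dB^k(X,Y)$ be the bottleneck distance between the VR diagrams of $X$ and $Y$ in degree $k$. Following \cite{MKG}, put
\[
\dN^k(X,Y)=\dB^k\Big(\frac{X}{\diam(X)},\frac{Y}{\diam(Y)}\Big),
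\]
where a one-point space is left unscaled. We write $\dB=\max_k\dB^k$ and $\dN=\max_k\dN^k$.
\end{definition}

\begin{definition}
A correspondence is a set $R\subset X\times Y$ that projects onto both factors. For $s>0$, let $\Delta_s$ be the matrix with entries $d_Y(y,y')-s\,d_X(x,x')$, indexed by $(x,y),(x',y')\in R$. The distortion of $R$ is $\dis(R)=\norm{\Delta_1}_{\max}$.
\end{definition}

\begin{definition}
A map $f:X\to Y$ has multiplicative distortion at most $\mu$ if, for some $s>0$,
\begin{equation}\label{eq:mult}
\mu^{-1}s\,d_X(x,x')\le d_Y(f(x),f(x'))\le s\,d_X(x,x')\quad\text{for all }x,x'\in X.
\end{equation}
It is $k$-biLipschitz if it multiplies each distance by a factor in $[1/k,k]$, and a JL map with tolerance $\epsilon\in(0,1)$ if it multiplies each squared distance by a factor in $[1-\epsilon,1+\epsilon]$.
\end{definition}

\section{Methods and Results}

We first prove the stability bound. We then construct many point clouds with distinct Betti numbers that persist over a common range of scales, and show that low-dimensional clouds cannot imitate all of them.

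\subsection{Stability Result}

\begin{theorem}\label{thm:stab}
Let $X$ and $Y$ have at least two points each. For every correspondence and every $s>0$,
\[
\dN(X,Y)\le\min\Big\{\frac12,\ \frac{\osc(\Delta_s)}{\max\{s\diam(X),\diam(Y)\}}\Big\}.
\]
\end{theorem}

\begin{proof}
At unit diameter all finite bars lie in $[0,1]$. Matching only the two infinite bars gives $\dN\le1/2$.

For the other bound, rescale $X$ so that $s=1$. Let $I$ be the smallest interval containing the entries of $\Delta_1$. It has length $\osc(\Delta_1)$ and contains $0$. It also contains $\diam(Y)-\diam(X)$, as we see by comparing with pairs that realize the two diameters. If $a=d_X(x,x')$ and $b=d_Y(y,y')$ are corresponding distances, then
\[
\frac{b}{\diam(Y)}-\frac{a}{\diam(X)}
=\frac{(b-a)-\frac{a}{\diam(X)}\big(\diam(Y)-\diam(X)\big)}{\diam(Y)}.
\]
The numerator is a difference of two elements of $I$. So the correspondence between the normalized spaces has distortion at most $\osc(\Delta_1)/\diam(Y)$. Exchanging $X$ and $Y$ bounds it by $\osc(\Delta_1)/\diam(X)$ as well. Now apply Theorem \ref{thm:cdso}.
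\end{proof}

Since $\osc(\Delta_s)\le2\norm{\Delta_s}_{\max}$, this contains (\ref{eq:MKG}).

\subsection{Encoding a Relation in Betti Numbers}\label{ssec:encode}

Fix integers $B,D\ge4$, and put
\[
q=DB^2,\qquad N=DB^3,\qquad \rho=\frac1{1250\sqrt D}.
\]
In the main case of interest, $N$ will be of order $n$ and $\rho$ of order $\epsilon$.

Call the integers $0,\dots,q-1$ \emph{labels}. Let $U$ and $V$ be disjoint copies of $\{0,\dots,q-1\}\times[B]$, so $|U|=|V|=N$. The label $\ell(w)$ of $w\in U\cup V$ is its first coordinate. Partition the labels into $BD$ classes $I_{ij}$ of size $B$, indexed by $i\in[B]$ and $j\in[D]$. Let $U_i\subset U$ be the set of elements with second coordinate $i$, let $V_{ij}\subset V$ be the set of elements with label in $I_{ij}$, and let $V_i=\bigcup_jV_{ij}$. Thus $|V_{ij}|=B^2$ and $|U_i|=|V_i|=q$.

\begin{definition}
A relation $E\subset U\times V$ is admissible if, for each $i$, every $u\in U_i$ has exactly one neighbor in each of $V_{i1},\dots,V_{iD}$ and no other neighbors. Its profile is the family of sets
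\[
\Pi_E(a)=\{\ell(v):(u,v)\in E,\ \ell(u)=a\},\qquad 0\le a<q.
\]
Its centered matrix $M_E\in\R^{U\times V}$ has entry $\mathbf 1_E(u,v)-B^{-2}$ if $(u,v)\in U_i\times V_i$ for some $i$, and entry $0$ otherwise. We call $E$ good if it is admissible and $\norm{M_E}^2\le8D$.
\end{definition}

For admissible $E$, the $BD$ pairs $(u,v)\in E$ with $\ell(u)=a$ have distinct labels $\ell(v)$, one from each class $I_{ij}$.

\begin{lemma}\label{lem:profiles}
Good relations have at least $(B^D/2)^N$ distinct profiles.
\end{lemma}

\begin{proof}
The blocks $U_i\times V_i$ use disjoint rows and columns, so we can treat them separately. Fix $i$ and put $\sigma=B^{-2}$. Each row $x\in\R^{V_i}$ of the block has $B^{2D}$ possible values. For a uniformly random value, the $D$ parts of $x$ are independent and have mean zero, and each has covariance $\sigma I-\sigma^2\mathbf 1\mathbf 1^T$. Hence $\mathbb E\,xx^T\preceq\sigma I$.

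We choose the rows $x_1,\dots,x_q$ in turn, using the upper barrier of \cite{BSS}. With $A_k=\sum_{l\le k}x_lx_l^T$ and $\tau_k=4D+4\sigma k$, we maintain
\begin{equation}\label{eq:barrier}
A_k\prec\tau_kI,\qquad\tr(\tau_kI-A_k)^{-1}\le\frac1{4\sigma}.
\end{equation}
This holds for $k=0$ because $q/(4D)=1/(4\sigma)$. Suppose it holds for $k$, and put
\[
W=(\tau_{k+1}I-A_k)^{-1},\qquad g=\tr(\tau_kI-A_k)^{-1}-\tr W.
\]
Diagonalizing $A_k$ shows that $g\ge4\sigma\tr W^2>0$. The nonnegative quantity $\psi(x)=x^TW^2x/g+x^TWx$ therefore has mean at most $1/4+1/4$. By Markov's inequality, at least half of the possible rows satisfy $\psi(x)<1$. For such a row $x^TWx<1$, so $W^{-1}-xx^T\succ0$, and the Sherman-Morrison formula gives
\[
\tr(W^{-1}-xx^T)^{-1}=\tr W+\frac{x^TW^2x}{1-x^TWx}\le\tr W+g.
\]
Thus $x_{k+1}=x$ preserves (\ref{eq:barrier}). At the end, $A_q\prec\tau_qI=8DI$.

It follows that there are at least $(B^{2D}/2)^N$ good relations. The profile determines, for each $u\in U_i$ and each $j$, the label of the neighbor of $u$ in $V_{ij}$. This leaves $B$ choices for that neighbor, so at most $B^{DN}$ relations share a profile.
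\end{proof}

We now build a complex in which each pair $(u,v)\in E$ contributes homology whose degree records $\ell(u)$ and whose dimension records $\ell(v)$. For this we need a set of size $a$ for every label $a$. To allow a Euclidean realization later, each of these sets must be assembled from a few standard pieces.

For each number $cB^t\le q$ with integers $1\le c<B$ and $t\ge0$, take a \emph{block} with that many elements. Identify the disjoint union of the blocks with $[L]$. If $t_*$ is the largest exponent that occurs, the blocks with $t=t_*$ have total size at most $Bq=N$. The others have total size $\sum_{t<t_*}B^{t+1}(B-1)/2\le N/2$. Hence $L\le2N$. By expanding a label $a$ in base $B$, we obtain a set $S_a\subset[L]$ with $|S_a|=a$ that is a union of at most $r=2+\lceil\log_2D\rceil$ blocks.

Let $G$ be the disjoint union of $P=[L]\times[2]$, $Q=[L]\times[3]$, and two further vertices $z_U,z_V$. The sets $\{l\}\times[2]\subset P$ and $\{l\}\times[3]\subset Q$ are called \emph{cells}. For $u\in U$ and $v\in V$ define
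\begin{align*}
F(u)&=(S_{\ell(u)}\times[2])\cup\{z_U\}\ \subset\ P\cup\{z_U\},\\
F(v)&=(S_{\ell(v)}\times\{3\})\cup\{z_V\}\ \subset\ Q\cup\{z_V\}.
\end{align*}

\begin{definition}\label{def:K}
Let $E$ be admissible. The following pairs of distinct vertices of $U\sqcup V\sqcup G$ are called far, and all other pairs are called near:
\begin{enumerate}
\item two vertices in the same cell;
\item two vertices of $U$, or two vertices of $V$;
\item $u\in U$ and $v\in V$ with $(u,v)\notin E$;
\item $w\in U\cup V$ and $x\in F(w)$.
\end{enumerate}
The complex $K_E$ consists of the sets of vertices that contain no far pair.
\end{definition}

This complex has $2N+5L+2\le13N$ vertices.

\begin{lemma}\label{lem:betti}
For every label $a$,
\[
\beta_{2L-a+1}(K_E)=\sum_{b\in\Pi_E(a)}2^{L-b}.
\]
In particular, the Betti numbers of $K_E$ determine the profile of $E$.
\end{lemma}

\begin{proof}
For $S\subset G$, let $\Gamma(S)$ be the subcomplex induced on $G\setminus S$. Let $K'\subset K_E$ consist of the faces with at most one vertex in $U\cup V$. It is obtained from $\Gamma(\emptyset)$ by attaching a cone over $\Gamma(F(w))$ for each $w\in U\cup V$. Each of the complexes $\Gamma(\emptyset)$ and $\Gamma(F(w))$ contains $z_U$ or $z_V$, and is a cone with that apex. Hence $K'$ is contractible, and $\widetilde H_k(K_E)\cong H_k(K_E,K')$.

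A face outside $K'$ meets $U\cup V$ in exactly one pair $(u,v)\in E$. Deleting $u$ or $v$ from it gives a face of $K'$. So the relative chain complex splits over these pairs, and
\[
H_k(K_E,K')\cong\bigoplus_{(u,v)\in E}\widetilde H_{k-2}\big(\Gamma(F(u)\cup F(v))\big).
\]
Let $a=\ell(u)$ and $b=\ell(v)$. Then $\Gamma(F(u)\cup F(v))$ is the join of $2L-a$ discrete sets: $L-a$ two-point sets from $P$, and $b$ two-point sets and $L-b$ three-point sets from $Q$. By the K\"unneth formula for joins, its reduced homology is concentrated in degree $2L-a-1$ and has dimension $2^{L-b}$. Summing over $E$ gives the formula, since for fixed $a$ the labels $b$ are distinct. The last claim follows from uniqueness of binary expansions.
\end{proof}

\begin{remark}
Taking $B=4$ shows that flag complexes with at most $n$ vertices have $2^{\Omega(n^2)}$ distinct sequences of Betti numbers. Up to the constant in the exponent, this is the number of graphs on $n$ vertices.
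\end{remark}

\subsection{Euclidean Realization}

\begin{lemma}\label{lem:realize}
There is a number $t_0$, depending only on $D$ and satisfying $1/2\le t_0\le1-6\rho$, with the following property. For every good $E$ there is a Euclidean point cloud $X_E$ of diameter $1$ such that
\[
\VR(X_E,t)=K_E\quad\text{for all }t\in[t_0,t_0+6\rho].
\]
\end{lemma}

\begin{proof}
Call the following subsets of $G$ \emph{groups}: the sets $S\times[2]\subset P$ and $S\times\{3\}\subset Q$ for each block $S$, and the sets $\{z_U\}$ and $\{z_V\}$. The groups are disjoint, and each $F(w)$ is a union of at most $r+1$ of them. Choose three families of vectors, lying in mutually orthogonal spaces:
\begin{itemize}
\item unit vectors $g_w$, for $w\in U\cup V$, with Gram matrix
\[
I+\frac1{\sqrt{8D}}\begin{pmatrix}0&M_E\\M_E^T&0\end{pmatrix},
\]
which is positive semidefinite because $E$ is good;
\item orthonormal vectors $e_0$ and $e_J$, one for each group $J$;
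\item vectors $h_x$ of length $2$, for $x\in P\cup Q$, at angle $120^\circ$ within a cell and orthogonal across cells.
\end{itemize}
Set $h_{z_U}=h_{z_V}=0$ and $\gamma=1/(8\sqrt D)$. For $w\in U\cup V$ and $x\in G$ define
\[
\phi(w)=g_w+\gamma\Big(e_0+\sum_{J\subset F(w)}e_J\Big),\qquad
\phi(x)=e_0-\sum_{J\ni x}e_J+h_x,
\]
where the last sum has at most one term.

We claim that near pairs have inner product at least $\gamma$ and far pairs have inner product at most $\gamma/2$. There are three cases.
\begin{enumerate}
\item For distinct $x,x'\in G$, the inner product is $-1$ or $0$ if they share a cell, and $1$ or $2$ otherwise.
\item For $w\in U\cup V$ and $x\in G$, it is $0$ if $x\in F(w)$, and $\gamma$ otherwise.
\item For distinct $w,w'\in U\cup V$, it is $\ip{g_w}{g_{w'}}$ plus a term in $[0,(r+2)\gamma^2]$. This term is at most $\gamma/2$, since $r+2\le5+\log_2D\le4\sqrt D$. Moreover, $\ip{g_w}{g_{w'}}$ equals $(1-B^{-2})/\sqrt{8D}\ge\gamma$ for a pair in $E$, and is nonpositive for every other pair.
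\end{enumerate}
This proves the claim. The three cases also show that all these inner products lie in $[-1,2]$. The value $-1$ is attained by $(l,1),(l,2)\in Q$.

Every vector has squared norm at most $6$. Give each vector one new coordinate of its own, to make its squared norm exactly $6$. The resulting points are distinct and have diameter $\sqrt{14}$. Near pairs have squared distance at most $12-2\gamma$, and far pairs at least $12-\gamma$. Divide by $\sqrt{14}$ to obtain $X_E$, and put $t_0=\sqrt{(12-2\gamma)/14}$. The lemma follows from
\[
\sqrt{\frac{12-\gamma}{14}}-t_0>\frac{\gamma}{2\sqrt{12\cdot14}}>\frac1{208\sqrt D}>6\rho.\qedhere
\]
\end{proof}

A space close to $X_E$ in $\dB$ may have many short bars, so its Betti numbers may differ from those of $K_E$. We use persistent Betti numbers instead.

\begin{lemma}\label{lem:rank}
Suppose $\dB(X_E,Y)<\rho$. Let $s,s'\in[t_0+\rho,t_0+5\rho]$ with $s'\ge s+2\rho$. Then for every $k$, the map $H_k(\VR(Y,s))\to H_k(\VR(Y,s'))$ has rank $\beta_k(K_E)$.
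\end{lemma}

\begin{proof}
The rank is the number of bars of $Y$ in degree $k$ that contain $[s,s']$. By Lemma \ref{lem:realize}, a bar of $X_E$ that meets $[t_0,t_0+6\rho]$ contains that interval, and there are $\beta_k(K_E)$ such bars in degree $k$. Fix a matching of cost less than $\rho$. Each of these bars of $X_E$ is matched, and its partner contains $[s,s']$. Conversely, a bar of $Y$ that contains $[s,s']$ has length at least $2\rho$, so it is matched. Its partner contains $s+\rho\in[t_0,t_0+6\rho]$. The matching is therefore a bijection between the two collections.
\end{proof}

\subsection{Counting in Low Dimensions}

We next show that VR complexes in $\R^m$ can be approximated from a short list of complexes. No bound on the diameter is assumed, which lets us treat $\dB$ as well as $\dN$.

\begin{lemma}\label{lem:count}
Let $n\ge2$, $m\ge1$, $1/2\le t\le1-\rho$, and $0<\delta\le1/2$. There is a family $\mathcal H_t$ of graphs on $[n]$ with
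\[
\log|\mathcal H_t|\le n\log\frac{3n}{\rho}+nm\log\frac{10}{\delta}+2n^2\exp\Big(-\frac{\rho^2m}{4096\,\delta^2}\Big)
\]
and the following property. For any $y_1,\dots,y_n\in\R^m$, some $H\in\mathcal H_t$ contains every pair $ij$ with $\norm{y_i-y_j}\le t$ and no pair with $\norm{y_i-y_j}>t+\rho$.
\end{lemma}

\begin{proof}
Put $h=\delta/\sqrt m$. Round each coordinate of each $y_i$ independently to one of the two adjacent multiples of $h$, preserving its mean. This gives points $z_i=y_i+\xi_i\in h\mathbb Z^m$ with $\norm{\xi_i}\le\delta$. We have
\[
\norm{z_i-z_j}^2-\norm{\xi_i}^2-\norm{\xi_j}^2=\norm{y_i-y_j}^2+\eta_{ij},
\]
where $\eta_{ij}=2\ip{y_i-y_j}{\xi_i}-2\ip{y_i-y_j+\xi_i}{\xi_j}$. Call a pair \emph{exceptional} if $\norm{y_i-y_j}\le3$ and $|\eta_{ij}|>\rho/4$. The coordinates of $\xi_i$ are independent, have mean zero, and range over intervals of length $h$. So for a fixed vector $a$ with $\norm a\le4$, Hoeffding's inequality gives
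\[
\mathbb P\big(|\ip a{\xi_i}|>\rho/16\big)\le2\exp\Big(-\frac{2(\rho/16)^2}{16h^2}\Big).
\]
Apply this to both terms of $\eta_{ij}$, conditioning on $\xi_i$ for the second. A pair is then exceptional with probability at most $p=4\exp(-\rho^2m/(2048\delta^2))$. Fix an outcome with at most $p\binom n2$ exceptional pairs, and record the following data.
\begin{enumerate}
\item A rooted spanning tree of each component of the graph $\{ij:\norm{y_i-y_j}\le1\}$. There are at most $n^n$ possibilities.
\item For each nonroot $i$ with parent $j$, the vector $z_i-z_j$. It lies in $h\mathbb Z^m$ and has norm at most $2$. The cubes of side $h$ centered at such vectors lie in a ball of radius $9/4$, and the unit ball has volume at most $(2\pi e/m)^{m/2}$. So there are at most $(10/\delta)^m$ possibilities for each $i$.
\item For each $i$, the number $\nu_i$ obtained by rounding $\norm{\xi_i}^2\le1/4$ down to a multiple of $\rho/8$. There are at most $3/\rho$ possibilities for each $i$.
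\end{enumerate}
These data determine the graph $H_0$ that joins $i$ and $j$ when they lie in the same tree and
\[
\norm{z_i-z_j}^2-\nu_i-\nu_j\le t^2+\rho/2.
\]
Consider a pair that is not exceptional. If $\norm{y_i-y_j}\le t$, then $i$ and $j$ lie in the same tree and the inequality holds. If $t+\rho<\norm{y_i-y_j}\le3$, the left side exceeds $(t+\rho)^2-\rho/4\ge t^2+3\rho/4$. If $\norm{y_i-y_j}>3$, the left side exceeds $4-1/2$. Thus $H_0$ has the required property on all pairs that are not exceptional.

Finally, record the set of pairs on which $H_0$ must be corrected to obtain $H$. It has at most $p\binom n2$ elements. For $p\le1$ the number of such sets is at most $(e/p)^{p\binom n2}\le\exp(n^2\sqrt p)$, because $p\log(e/p)\le2\sqrt p$. For $p>1$ the bound $\exp(n^2\sqrt p)$ is trivial. Multiplying the four counts gives the result.
\end{proof}

\begin{theorem}[Incompressible Diagrams]\label{thm:hard}
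There are an absolute constant $\theta>0$ and an integer $B_0\ge4$ with the following property. For all integers $B,D\ge B_0$ there is a Euclidean point cloud $X$ of diameter $1$, with at most $13DB^3$ points, such that
\[
\dB(X,Y)\ge\frac1{1250\sqrt D}
\]
whenever $Y\subset\R^m$, $|Y|\le13DB^3$, and $m\le\theta D\log B$.
\end{theorem}

\begin{proof}
Put $n=13N$. By adding zero coordinates, it suffices to treat $m=\lceil\theta D\log B\rceil$. Call a good relation $E$ \emph{compressible} if $\dB(X_E,Y)<\rho$ for some $Y\subset\R^m$ with $|Y|\le n$. We must find a good relation that is not compressible.

Given a compressible $E$, list the points of such a $Y$ as $y_1,\dots,y_n$, with repetitions if needed, and regard its VR complexes as complexes on $[n]$. Repetitions do not change persistent homology: identifying repeated points is a homotopy equivalence at each scale, and it commutes with the inclusions. Lemma \ref{lem:count} provides $H\in\mathcal H_{t_0+\rho}$ and $H'\in\mathcal H_{t_0+4\rho}$ with
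\begin{align*}
\VR(Y,t_0+\rho)&\subset\Cl(H)\subset\VR(Y,t_0+2\rho)\\
&\subset\VR(Y,t_0+4\rho)\subset\Cl(H')\subset\VR(Y,t_0+5\rho).
\end{align*}
The rank of $H_k(\Cl(H))\to H_k(\Cl(H'))$ is at least the rank from scale $t_0+\rho$ to $t_0+5\rho$, and at most the rank from $t_0+2\rho$ to $t_0+4\rho$. Both equal $\beta_k(K_E)$ by Lemma \ref{lem:rank}. By Lemma \ref{lem:betti}, the pair $(H,H')$ therefore determines the profile of $E$.

Take $\theta\le1$ and $\delta=\sqrt\theta/160000$, so that $\rho^2m/(4096\delta^2)\ge4\log B$. When $\theta D\log B\ge1$, both families satisfy
\[
\frac{\log|\mathcal H_t|}{ND\log B}\le
\frac{13\log(48750\,D^{3/2}B^3)}{D\log B}+26\,\theta\log\frac{10}{\delta}+\frac{338}{B\log B}.
\]
Fix $\theta$ so small that the middle term is at most $1/10$. Then fix $B_0$ so large that, for all $B,D\ge B_0$, we have $\theta D\log B\ge1$ and the other two terms sum to at most $1/10$. Compressible relations now have at most $\exp(\frac25ND\log B)$ profiles. By Lemma \ref{lem:profiles}, good relations have at least $(B^D/2)^N\ge\exp(\frac12ND\log B)$ profiles. Hence some good $E$ is not compressible, and we take $X=X_E$.
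\end{proof}

\section{Applications in Dimension Reduction}

We first derive the exact bounds for maps that nearly preserve distances, and then show that such maps use the optimal number of dimensions. We end with mMDS and with degree zero. Input spaces have at least two points throughout.

\subsection{BiLipschitz and Johnson-Lindenstrauss Maps}

\begin{corollary}\label{cor:lip}
If $f$ has multiplicative distortion at most $\mu$, then
\[
\dN(X,f(X))\le\min\{1/2,\ 1-1/\mu\}.
\]
This applies with $\mu=k^2$ to $k$-biLipschitz maps and with $\mu=\sqrt{(1+\epsilon)/(1-\epsilon)}$ to JL maps. In each class, equality is attained for every value of the parameter.
\end{corollary}

\begin{proof}
Use the graph of $f$ and the number $s$ from (\ref{eq:mult}). All entries of $\Delta_s$ lie between $-(1-1/\mu)s\diam(X)$ and $0$, so Theorem \ref{thm:stab} gives the bound.

For equality, map a triangle with sides $1,1,1$ linearly onto one with sides $1,1,1/\mu$. The finite bars in degree zero end at $1,1$ and at $1,1/\mu$, respectively. A matching either leaves a bar of the first triangle unmatched, at cost $1/2$, or has cost at least $1-1/\mu$. Rescaling the image by $k$ or by $\sqrt{1+\epsilon}$ puts this map in the required class.
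\end{proof}

\subsection{The Optimal Target Dimension}

\begin{theorem}[Optimal Homology Preservation]\label{thm:main}
There are absolute constants $c,C,\epsilon_0>0$ such that for all $n,d\ge2$ and $0<\epsilon\le\epsilon_0$,
\[
cT\le\mB(n,d,\epsilon)\le\mN(n,d,\epsilon)\le CT,\qquad T=\min\Big\{d,\ n,\ \frac{\log(2+\epsilon^2n)}{\epsilon^2}\Big\}.
\]
\end{theorem}

\begin{proof}
The last inequality follows from Theorem \ref{thm:jain} and Corollary \ref{cor:lip}. For the middle one, rescale $f(X)$ to the diameter of $X$, unless it is a single point. Then $\dB(X,f(X))=\diam(X)\,\dN(X,f(X))$.

For the first inequality, we begin by placing the cloud $X$ of Theorem \ref{thm:hard} in a small ambient space. Apply Theorem \ref{thm:jain} with $\rho/2$ in place of $\epsilon$, and rescale the image to diameter $1$. Since $|X|\rho^2\le B^3$, we obtain a cloud $X'$ in dimension at most $C_1D\log B$, where $C_1$ is absolute. Corollary \ref{cor:lip} gives $\dB(X,X')\le\rho/2$. By the triangle inequality,
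\begin{equation}\label{eq:hard}
\dB(X',f(X'))\ge\frac1{2500\sqrt D}\quad\text{for all }f:X'\to\R^m\text{ with }m\le\theta D\log B.
\end{equation}

It remains to choose $B$ and $D$. Put $\epsilon_0=1/(5000\sqrt{B_0})$ and
\[
D=\Big\lfloor\min\Big\{\frac1{(5000\epsilon)^2},\ \frac{n}{13B_0^3},\ \frac{d}{C_1\log B_0}\Big\}\Big\rfloor.
\]
If $D<B_0$, then $\min\{n,d\}$ is bounded by an absolute constant, and $\mB\ge1$ suffices. Otherwise let $B$ be the largest integer with $13DB^3\le n$ and $C_1D\log B\le d$. Then $B\ge B_0$, the cloud $X'$ has at most $n$ points and fits in $\R^d$, and the bound in (\ref{eq:hard}) is at least $2\epsilon$. Hence $\mB(n,d,\epsilon)>\theta D\log B$.

We check that $D\log B\gtrsim T$. If the second or third term attains the minimum defining $D$, then $D\gtrsim\min\{n,d\}\ge T$. Otherwise $\epsilon^{-2}\ge D\gtrsim\epsilon^{-2}$, and the maximality of $B$ leaves two cases. If $C_1D\log(B+1)>d$, then $D\log B\gtrsim d$. If $13D(B+1)^3>n$, then $13(B+1)^3>\epsilon^2n$, so $D\log B\gtrsim\epsilon^{-2}\log(2+\epsilon^2n)$.
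\end{proof}

\begin{remark}
When $d\ge n$, the lower bound does not need Theorem \ref{thm:jain}: the cloud $X$ already fits in $\R^d$, and the constraints involving $d$ can be dropped. If also $\epsilon\ge n^{-0.49}$, the classical JL lemma gives the upper bound, and the optimal dimension is $\Theta(\epsilon^{-2}\log n)$.
\end{remark}

\begin{remark}
Every rescaling of $f$ is also covered by (\ref{eq:hard}). So the lower bound holds as well for the dilation-invariant measure $\inf_{s>0}\dB(sf(X),X)$ of Cao et al.~\cite{Cao}.
\end{remark}

\subsection{Metric Multidimensional Scaling}

We use the setting of \cite{MKG}. The points of $X\subset\R^d$ are the columns $z_i$ of a centered matrix $Z$, and $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $ZZ^T$. For $1\le m<d$, the mMDS map $\pi_m$ is the orthogonal projection onto the span of the first $m$ eigenvectors.

\begin{corollary}\label{cor:mds}
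$\dB(X,\pi_m(X))\le\sqrt{2\lambda_{m+1}}$ and $\dN(X,\pi_m(X))\le\sqrt{2\lambda_{m+1}}/\diam(X)$.
\end{corollary}

\begin{proof}
Since $\norm{(I-\pi_m)Z}=\sqrt{\lambda_{m+1}}$, we have
\[
0\le\norm{z_i-z_j}-\norm{\pi_m(z_i-z_j)}\le\norm{(I-\pi_m)Z(e_i-e_j)}\le\sqrt{2\lambda_{m+1}},
\]
where the $e_i$ are the standard basis vectors. Apply Theorem \ref{thm:cdso}, and Theorem \ref{thm:stab} with $s=1$, to the graph of $\pi_m$.
\end{proof}

In the notation of the introduction, $ab/(a+b)\ge\lambda_{m+1}^2/2$. So this bound on $\dN$ is smaller than the one in \cite{MKG} by a factor of at least $2^{3/4}$, and it does not grow with the number of discarded eigenvalues.

\subsection{Nonlinear Maps in Degree Zero}

Let $\kappa(n,\epsilon)$ be the least dimension that contains $n$ unit vectors with pairwise inner products in $[-\epsilon,\epsilon]$.

\begin{theorem}\label{thm:zero}
Let $0<\epsilon<1$. Every $n$-point metric space $X$ has a map $f:X\to\R^{\kappa(n,\epsilon)+3}$ with $\dN^0(X,f(X))<\epsilon$. If $\epsilon\le n^{-\alpha}$ with $\alpha>0$, this dimension is at most $4\lceil1/\alpha\rceil^2\epsilon^{-2}+3$.
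\end{theorem}

\begin{proof}
We may assume $n\ge3$ and $\diam(X)=1$. The finite bars in degree zero end at the edge lengths $r_1\ge\dots\ge r_{n-1}$ of a minimum spanning tree, and $r_1\le1\le\sum_ir_i$. Let $e_0,\dots,e_{n-1}$ be orthonormal and orthogonal to $\R^3$. We first construct points $y_i=p_i+b_ie_i$, with $p_i\in\R^3$, that have diameter $1$ and the same spanning tree lengths. Recall that a spanning tree is minimum if each distance is at least the longest edge on the corresponding tree path. Put $y_0=0$.

Suppose $r_1+r_2\ge1$. Let $a,w_1,w_2$ be an orthonormal basis of $\R^3$, let $w_i=e_i$ for $i\ge3$, and set
\[
y_i=\frac{r_i^2}{\sqrt2}\,a+\sqrt{r_i^2-r_i^4/2}\;w_i\qquad(i\ge1).
\]
Then $\norm{y_i}=r_i$, and for $i\ne j$ we have $\norm{y_i-y_j}^2=1-(1-r_i^2)(1-r_j^2)\in[\max\{r_i,r_j\}^2,1]$. So the star at $y_0$ is a minimum spanning tree and the diameter is at most $1$. Rotate $y_1$ and $y_2$ away from $a$ until they reach $r_1w_1$ and $r_2w_2$, and then turn $y_2$ through a right angle to $-r_2w_1$. Norms are preserved and no inner product increases, so the star remains minimum. The final diameter is at least $r_1+r_2\ge1$, so at some moment it equals $1$.

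Suppose instead that $r_1+r_2<1$, and let $j\ge3$ be least with $r_1+\dots+r_j\ge1$. Take unit vectors $a_1,a_2,a_3$ in the nonnegative octant of $\R^3$. Let $y_0,\dots,y_j$ be the path with steps
\[
r_1a_1,\quad r_2a_2,\ \dots,\ r_{j-1}a_2,\quad r_ja_3,
\]
and attach $y_i=r_ie_i$ to $y_0$ for $i>j$. Each squared distance is at least the sum of the squared edge lengths on its tree path, so this tree is minimum. When $a_1,a_2,a_3$ are orthonormal, the squared diameter is at most
\[
r_1^2+(r_2+\dots+r_{j-1})^2+2r_j^2\le(r_1+\dots+r_{j-1})^2<1.
\]
When they coincide, the diameter is at least $1$. By continuity, some choice gives diameter $1$.

In either case, replace the $e_i$ by unit vectors in $\R^{\kappa(n,\epsilon)}$ with pairwise inner products in $[-\epsilon,\epsilon]$. Each squared distance changes by at most $2\epsilon|b_ib_j|\le\epsilon\norm{y_i-y_j}^2$. This is a JL map, so Corollary \ref{cor:lip} gives $\dN^0\le1-\sqrt{(1-\epsilon)/(1+\epsilon)}<\epsilon$.

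The last claim uses the standard Reed-Solomon construction (see \cite{DeVore}). Let $k=\lceil1/\alpha\rceil$, and choose a prime $p\in[k/\epsilon,2k/\epsilon]$. The graphs of two distinct polynomials of degree at most $k$ over $\mathbb F_p$ share at most $k$ points. The normalized indicator vectors of these graphs are therefore $p^{k+1}\ge n$ unit vectors in $\R^{p^2}$ with inner products in $[0,\epsilon]$.
\end{proof}

\section{Discussion}

In the worst case, preserving all VR diagrams takes as many dimensions as preserving all distances, up to a constant factor. We have made no attempt to optimize the constants in Theorem \ref{thm:main}, and they are too weak to guide the choice of dimension for a particular data set.

\smallskip
Our hard examples use homology in degrees proportional to their number of points, while most computations stop at degree one or two. For $\epsilon=n^{-\alpha}$ with fixed $0<\alpha<1/2$ and $d\ge n$, the optimal dimension for $\dN$ is $\Theta(\epsilon^{-2})$ in degree zero, by Theorem \ref{thm:zero} and Alon's bound, and $\Theta(\epsilon^{-2}\log n)$ in all degrees together. We do not know the answer for degrees up to a fixed $k\ge1$. Such diagrams can be described to accuracy $\epsilon$ with $O_k(\epsilon^{-2}\log n)$ bits, which is too few for our counting argument.

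\smallskip
The proof also uses the fact that a DR map does not increase the number of points. Can the dimension be lowered if the output is allowed to be a much larger point cloud?

\end{document}
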